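# A short correctness proof for integrating causal structures with overlapping variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal structures learned over overlapping sets of variables constrain the structure over their union. The ION algorithm is meant to list exactly the structures that meet these constraints, and its main theorem asserts soundness and completeness. As stated in the manuscript introducing ION, that theorem is false: on a four-variable input, the algorithm loses a d-connection. We prove its other two parts, d-separation preservation and completeness, for the unmodified algorithm. We then add one test for each jointly measured pair of variables and prove the whole theorem, with arbitrary latent variables. The proofs use no inducing paths, discriminating paths, or characterization of Markov equivalence.

## 1 Introduction

Studies of one system often record different variables, and each study then reveals only part of the system's causal structure. Suppose partial ancestral graphs (PAGs) $G_1,\dots,G_n$ have been learned over variable sets $V_1,\dots,V_n$. The problem is to find all PAGs over $\mathbf V=V_1\cup\dots\cup V_n$ that have every d-separation and every d-connection of every $G_i$.

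The Integration of Overlapping Networks (ION) algorithm was proposed for this problem in the manuscript [1], whose main result has three parts. Outputs preserve the input d-separations (Theorem 2.1 there), outputs preserve the input d-connections (Theorem 2.2), and every consistent PAG is output (Theorem 2.3). The manuscript sketches the proofs and defers details to a supplement, which we have not seen. The second sketch claims that the last step preserves all d-connections by preserving the unconditional ones. Section 3 refutes this claim and Theorem 2.2 with it, so the result cannot be proved exactly as printed.

Later treatments use different algorithms. As we recall it, the proceedings version of [1], by Tillman, Danks and Glymour [2], ends by checking each graph for consistency with all inputs; our counterexample concerns only [1]. Such a check makes soundness immediate but, done directly, ranges over exponentially many conditioning sets. The IOD algorithm [3] and its tiered extension [4] also validate their candidates, and they rely on inducing paths, discriminating paths and the FCI orientation rules. ION-C [5] is an answer set program for the narrower problem of listing DAGs with no latent variables outside $\mathbf V$.

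We keep all of ION and add a test with one conditioning set per pair. Our proofs of the first and third parts follow the plan of the sketches in [1]. The first reduces to the fact that the set of graphs compatible with a partial graph can only shrink. The third needs no analysis of hitting sets: the set of *all* changes that agree with the target graph blocks every unwanted path, so some minimal subset does too.

The second part rests on one lemma. In substance it is a case of Sadeghi and Lauritzen's theorem that the pairwise Markov property implies the global one [6, Theorem 3]. We prove the lemma directly by a short induction. The devices of passing to an ancestral set and removing a sink are standard in proofs of Markov properties [7][8].

## 2 The ION algorithm and its repair

### 2.1 Formal preliminaries

An *ancestral graph* has at most one edge, $\to$ or $\leftrightarrow$, between any two nodes. It has no directed cycle and no $\leftrightarrow$ between a node and one of its ancestors. Consequently:

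$$\text{an edge between } X \text{ and } Y \text{ has a tail at } X \iff X \text{ is an ancestor of } Y. \tag{1}$$

We write $\mathrm{An}(\mathbf S)$ for the ancestors of $\mathbf S$, including $\mathbf S$ itself. Paths have distinct nodes, and length counts edges. A *triple* $\langle X,C,Y\rangle$ is a path of length two. It is a *collider* if both edges have arrowheads at $C$, and it is *unshielded* if $X$ and $Y$ are non-adjacent.

A path between $X,Y\notin\mathbf Z$ is *d-connecting given* $\mathbf Z$ if its colliders lie in $\mathrm{An}(\mathbf Z)$ and its other interior nodes lie outside $\mathbf Z$. If there is no such path, $X$ and $Y$ are *d-separated given* $\mathbf Z$, written $X\perp Y\mid\mathbf Z$. For sets, $\mathbf P\perp\mathbf Q\mid\mathbf Z$ means that this holds for all $X\in\mathbf P$ and $Y\in\mathbf Q$. A *trek* is a path that is d-connecting given $\emptyset$. A *maximal ancestral graph* (MAG) is an ancestral graph in which every non-adjacent pair is d-separated given some set.

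Replacing each $X\leftrightarrow Y$ in a MAG $M$ by $X\leftarrow L\to Y$, with a new node $L$, gives a DAG $D(M)$. It has the same ancestor relations and d-separations over the nodes of $M$. We use two published facts.

**Fact A** [9, §4]. For every DAG and every subset of its nodes, some MAG over that subset has the same d-separations over the subset.

**Fact B** [7]. For a DAG $D$, let $m_D(\mathbf S)$ be the undirected graph on $\mathrm{An}_D(\mathbf S)$ that joins two nodes if they are adjacent in $D$ or have a common child in $\mathrm{An}_D(\mathbf S)$. For disjoint $\mathbf P,\mathbf Q,\mathbf Z$ with union $\mathbf S$, we have $\mathbf P\perp_D\mathbf Q\mid\mathbf Z$ if and only if every path from $\mathbf P$ to $\mathbf Q$ in $m_D(\mathbf S)$ meets $\mathbf Z$.

A shortest path from $\mathbf P$ to $\mathbf Q$ in $m_D(\mathbf S)$ that avoids $\mathbf Z$ has no interior node in $\mathbf S$. Hence Fact B gives

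$$\mathbf P\perp_D\mathbf Q\mid\mathbf Z\iff X\perp_D Y\mid\mathbf S\setminus\{X,Y\}\ \text{ for all } X\in\mathbf P,\ Y\in\mathbf Q. \tag{2}$$

A *partial graph* has a tail, arrowhead or circle at each end of each edge, and may have triples marked as definite non-colliders. Circles claim nothing. The other marks make claims about ancestry:

- A tail at $X$ on the edge to $Y$ claims that $X$ is an ancestor of $Y$.
- An arrowhead there claims that it is not.
- A marked triple $\langle X,C,Y\rangle$ claims that $C$ is an ancestor of $X$ or of $Y$.

A *PAG* over $\mathbf W$ is a partial graph representing a Markov equivalence class, that is, all DAGs, with any latent nodes, that have a given set of d-separations over $\mathbf W$. These are the d-separations of the PAG. Its non-adjacent pairs are those d-separated given some subset of $\mathbf W$, and its claims hold throughout the class. We identify PAGs that represent the same class. As in [1, footnote 1], the inputs represent such classes.

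A *realization* of a partial graph $A$ is an ancestral graph obtained by deleting any edges and replacing the remaining circles by tails or arrowheads, so that no marked triple is a collider. A *completion* is a realization that is a MAG and keeps every edge.

We say that $A$ *describes* a MAG $M$ if $A$ has all the adjacencies of $M$ and all its claims hold in $M$, including claims on edges that $M$ lacks. By (1), $M$ is then a realization of $A$.

### 2.2 Formal statement of the algorithm

Three points are informal in [1]. Our theorems use the following readings.

- **Possible d-connection.** A path is *possibly d-connecting* in $A$ if it is d-connecting in some realization, and likewise for *possible treks*. Thus circles may be oriented both on the path and on the routes from its colliders to the conditioning set.
- **Propagation.** This may be any procedure that orients circles or marks triples, provided the new claims follow from the old ones by transitivity and acyclicity of ancestry. The one rule spelled out in [1] is of this kind.
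- **Output.** The graphs built in Step 4 may retain circles, and adjacencies and unshielded colliders need not determine an equivalence class [10]. We output the PAG of each completion. The completeness sketch in [1] likewise counts the structures obtained by orienting the remaining circles.

Call a pair of nodes *associated* if some $G_i$ d-connects it given $\emptyset$. ION is the following procedure without Step 4(c). We call the procedure with that step ION⁺.

1. **Initialize.** Form the complete graph over $\mathbf V$ with circles at all ends.
2. **Transfer.** Delete each edge whose ends are non-adjacent in some $G_i$. Copy the input marks to the remaining edges and triples, omitting marks that conflict or are overridden, and propagate. Let $\mathbf{CG}_1$ contain just the result.
3. **Block paths.** For $l=2,\dots,|\mathbf V|-1$, build $\mathbf{CG}_l$ by treating each $A\in\mathbf{CG}_{l-1}$ as follows.
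   - (a) For each d-separation $X\perp Y\mid\mathbf Z$ of each input, list the paths of length $l$ that possibly d-connect $X$ and $Y$ given $\mathbf Z$ in $A$. If none are listed, put $A$ in $\mathbf{CG}_l$ and go to the next graph.
   - (b) A *change* deletes an edge, orients circles to create a collider, or marks a non-collider. A set of changes is *blocking* if, after it is applied, no listed path is possibly d-connecting given its set $\mathbf Z$. Find all minimal blocking sets.
   - (c) Apply each such set to a copy of $A$ and propagate. Put the result in $\mathbf{CG}_l$, unless some input d-connection has no possibly d-connecting path in it.
4. **Generate candidates.**
   - (a) Form every graph obtainable by deleting edges from a member of $\mathbf{CG}_{|\mathbf V|-1}$. Discard it if some associated pair has no possible trek. If an associated pair has exactly one, mark that trek's triples as non-colliders.
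   - (b) Settle the unshielded triples as colliders or marked non-colliders, in every way that leaves each associated pair a possible trek. The completions of the resulting graphs are the *candidates*.
   - (c) **Added test.** For each candidate $M$, each $i$, and each pair $X,Y\in V_i$, let
   $$\mathbf Z=(\mathrm{An}_M(\{X,Y\})\cap V_i)\setminus\{X,Y\}.$$
   Discard $M$ if $X\perp Y\mid\mathbf Z$ holds in $M$ but not in $G_i$.
5. **Return** the set **Output** of PAGs of the remaining candidates.

### 2.3 Soundness and completeness

The theorems are numbered as in [1]. They require neither that the variable sets be connected nor that the inputs be mutually compatible.

**Theorem 2.1 (d-separation preservation).** For both ION and ION⁺, every d-separation of every $G_i$ holds in every member of **Output**.

*Proof.* Let the candidate $M$ descend from $A_1,\dots,A_{|\mathbf V|-1}$, where $A_l\in\mathbf{CG}_l$. Deleting an edge, orienting a circle or marking a triple can only shrink the set of realizations. So $M$ is a realization of every $A_l$.

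Suppose $X\perp Y\mid\mathbf Z$ in $G_i$, but a path $\pi$ of length $l$ d-connects $X$ and $Y$ given $\mathbf Z$ in $M$. Step 2 excludes $l=1$. Since $M$ realizes $A_{l-1}$, round $l$ lists $\pi$ and blocks it. Then $\pi$ is d-connecting given $\mathbf Z$ in no realization of $A_l$, although $M$ is one. This is a contradiction. ∎

The following lemma shows that the conditioning sets of Step 4(c) suffice.

**Lemma.** Let $D$ and $E$ be DAGs whose node sets contain $\mathbf W$. Suppose that

$$X\perp_D Y\mid\mathbf Z\ \Longrightarrow\ X\perp_E Y\mid\mathbf Z \tag{3}$$

for all distinct $X,Y\in\mathbf W$ when $\mathbf Z=(\mathrm{An}_D(\{X,Y\})\cap\mathbf W)\setminus\{X,Y\}$. Then (3) holds for all distinct $X,Y\in\mathbf W$ and all $\mathbf Z\subseteq\mathbf W\setminus\{X,Y\}$.

*Proof.* Call $\mathbf S$ *closed* if $\mathbf S=\mathrm{An}_D(\mathbf S)\cap\mathbf W$. A *sink* of $\mathbf S$ is a member that is not an ancestor, in $D$, of any other member. Every member is an ancestor of a sink, and removing a sink from a closed set leaves a closed set. Assume $X\perp_D Y\mid\mathbf Z$.

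*Case 1: $\mathbf S=\mathbf Z\cup\{X,Y\}$ is closed.* We use induction on $|\mathbf S|$ and, for fixed $\mathbf S$, on the number of non-sinks among $X,Y$. If $\mathbf Z$ contains no sink of $\mathbf S$, then $\mathbf S=\mathrm{An}_D(\{X,Y\})\cap\mathbf W$, and the hypothesis applies.

Otherwise choose a sink $T\in\mathbf Z$ and put $\mathbf Z'=\mathbf Z\setminus\{T\}$. The node $T$ has no child in $\mathrm{An}_D(\mathbf S)$. Its neighbors in $m_D(\mathbf S)$ are therefore its parents, which are pairwise joined, so any path through $T$ can bypass it. Thus $\mathbf Z'$ already separates $X$ from $Y$ in $m_D(\mathbf S)$. Once $\mathbf Z'$ is deleted, $T$ shares a component with at most one of $X,Y$. Exchanging their names if necessary, Fact B gives

$$X\perp_D\{Y,T\}\mid\mathbf Z'.$$

Induction applied to $\mathbf S\setminus\{T\}$ gives $X\perp_E Y\mid\mathbf Z'$. We claim that also $X\perp_E T\mid\mathbf Z'$.

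- If $Y$ is a sink, apply induction to $\mathbf S\setminus\{Y\}$.
- If not, the pair $X,T$ has fewer non-sinks than $X,Y$. By (2), $X\perp_D T\mid\mathbf Z'\cup\{Y\}$, so by induction $X\perp_E T\mid\mathbf Z'\cup\{Y\}$. A path in $E$ that d-connects $X$ to $T$ given $\mathbf Z'$ cannot pass through $Y$, because $X\perp_E Y\mid\mathbf Z'$. It would therefore still d-connect given $\mathbf Z'\cup\{Y\}$. So there is no such path.

Hence $X\perp_E\{Y,T\}\mid\mathbf Z'$, and (2) yields $X\perp_E Y\mid\mathbf Z$.

*Case 2: $\mathbf Z$ is arbitrary.* The set $\mathbf S=\mathrm{An}_D(\mathbf Z\cup\{X,Y\})\cap\mathbf W$ is closed, and $m_D(\mathbf S)=m_D(\mathbf Z\cup\{X,Y\})$. Let $\mathbf P$ consist of the members of $\mathbf S\setminus\mathbf Z$ reachable from $X$ in this graph without meeting $\mathbf Z$. Let $\mathbf Q$ be the rest of $\mathbf S\setminus\mathbf Z$. By Fact B, $Y\in\mathbf Q$ and $\mathbf P\perp_D\mathbf Q\mid\mathbf Z$. Apply (2) in $D$, then Case 1 to each pair, then (2) in $E$. This gives $\mathbf P\perp_E\mathbf Q\mid\mathbf Z$, and in particular $X\perp_E Y\mid\mathbf Z$. ∎

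**Theorem 2.2 (d-connection preservation).** For ION⁺, every d-connection of every $G_i$ holds in every member of **Output**.

*Proof.* Let $M$ pass Step 4(c). Take $D=D(M)$ and $\mathbf W=V_i$, and let $E$ be any DAG represented by $G_i$. Passing the test is the hypothesis of the lemma. So every d-separation of $M$ over $V_i$ holds in $G_i$, which is the contrapositive of the claim. ∎

**Theorem 2.3 (completeness).** For both ION and ION⁺, **Output** contains every PAG $H$ over $\mathbf V$ that has all the d-separations and d-connections of the inputs.

*Proof.* By Fact A, $H$ is the PAG of a MAG $M$ over $\mathbf V$. We show that each $\mathbf{CG}_l$ contains a graph that describes $M$. Propagation preserves this property, since it adds only consequences of true claims.

*Step 2.* A pair that is non-adjacent in $G_i$ is d-separated in $M$ given some set, so it is non-adjacent in $M$. Also $D(M)$ belongs to the class represented by $G_i$, so all claims of $G_i$ hold in $M$. Hence the graph in $\mathbf{CG}_1$ describes $M$.

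*Step 3.* Let $A\in\mathbf{CG}_{l-1}$ describe $M$. If no path is listed, then $A\in\mathbf{CG}_l$. Otherwise let $\Gamma$ be the following set of changes: delete every edge that $M$ lacks, and make every triple of $M$ a collider or a marked non-collider according to its status in $M$. These changes are available because $M$ realizes $A$. By (1), applying any subset of $\Gamma$ leaves a graph that describes $M$.

We claim that $\Gamma$ is blocking. Let $N$ be a realization of the graph obtained by applying all of $\Gamma$. Every path of $N$ is a path of $M$ with the same colliders. Suppose $\pi$ is d-connecting given $\mathbf Z$ in $N$, and let $C_0\notin\mathbf Z$ be a collider on $\pi$. Choose a neighbor $C_{-1}$ of $C_0$ on $\pi$ and a directed path

$$C_0\to C_1\to\dots\to C_k\in\mathbf Z$$

in $N$. Here $C_{-1}\ne C_1$, since their edges have different marks at $C_0$. For $0\le j<k$, the triple $\langle C_{j-1},C_j,C_{j+1}\rangle$ is a non-collider in $N$, and hence in $M$. In $M$, the edge between $C_{-1}$ and $C_0$ has an arrowhead at $C_0$, because $C_0$ is a collider on $\pi$. This forces $C_0\to C_1$ in $M$, then $C_1\to C_2$, and so on. Thus $C_0\in\mathrm{An}_M(\mathbf Z)$, and $\pi$ is d-connecting given $\mathbf Z$ in $M$. Since $M$ has all the input d-separations, $\pi$ was not listed with $\mathbf Z$. This proves the claim.

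The finite set $\Gamma$ therefore contains a minimal blocking set. Applying it and propagating gives a graph that describes $M$. Step 3(c) keeps this graph, because its realization $M$ has every input d-connection.

*Step 4.* Take a graph in $\mathbf{CG}_{|\mathbf V|-1}$ that describes $M$, and delete the edges that $M$ lacks. Each associated pair has a trek in $M$, which is a possible trek of this graph. If it is the only one, the marks placed on it are true in $M$. Now settle the unshielded triples as in $M$. The result still describes $M$, so those treks remain possible, and $M$ is one of its completions. Finally, $M$ passes Step 4(c) because it has every input d-connection. Hence $H\in\mathbf{Output}$. ∎

Together, the three theorems show that **ION⁺ returns exactly the PAGs over $\mathbf V$ whose marginal on each $V_i$ is $G_i$.**

### 2.4 Complexity of the added test

For each candidate, Step 4(c) compares at most $\sum_i\binom{|V_i|}{2}$ d-separation statements with the inputs. The same bound holds for the number of pairs in ION's trek test. A direct check of all statements would compare $\sum_i\binom{|V_i|}{2}2^{|V_i|-2}$ of them. The enumerations in Steps 3 and 4 remain, and we claim no improvement in their running time.

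## 3 A counterexample for the unmodified algorithm

Let $V_1=\{X_1,X_2,X_3\}$ and $V_2=\{X_3,X_4\}$. Let $G_1$ and $G_2$ be complete graphs with circles at all ends. The variable sets overlap, and the inputs are the exact marginals of any complete DAG on the four nodes.

The inputs have no orientations and no d-separations, so Steps 2 and 3 leave the complete graph unchanged. Step 4 tries every set of edge deletions, and one of them leaves

$$X_1\ \circ\!\!-\!\!\circ\ X_2\ \circ\!\!-\!\!\circ\ X_3\ \circ\!\!-\!\!\circ\ X_4.$$

Every associated pair has exactly one possible trek, so this graph is kept. The trek between $X_1$ and $X_3$ makes $X_2$ a definite non-collider. Settling $X_3$ as a non-collider blocks no trek. ION therefore outputs the PAG of the chain $X_1\to X_2\to X_3\to X_4$.

In this PAG, $X_1\perp X_3\mid\{X_2\}$. In $G_1$, the nodes $X_1$ and $X_3$ are adjacent, and so are d-connected given $\{X_2\}$. This contradicts Theorem 2.2 of [1].

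The example does not depend on the readings chosen in Section 2.2. There is nothing to propagate or block, and the graph produced is already a PAG. ION⁺ discards the chain when it tests the pair $X_1,X_3$, for which the conditioning set is $\{X_2\}$.

## 4 Conclusion

With its informal steps read as in Section 2.2, the algorithm of [1] is complete and preserves d-separations. It is not sound, because its last step protects only unconditional d-connections. Testing each jointly measured pair once more, given its ancestors in the same variable set, restores the full theorem. The only outside results the proof needs are the existence of marginal MAGs and the moralization criterion.
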